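Claude

*Autonomous unpublished manuscript*

**STEEPEST DESCENT WITH A LOGARITHMIC BARRIER:
WHICH MULTIPLIER IS SELECTED?**

ABSTRACT. We study the multiplier estimates generated by steepest descent on the logarithmic barrier function of a smooth convex program, as the barrier parameter $r(t)$ decreases to $0$. Assume Slater's condition and a nonempty bounded optimal set containing no unconstrained minimizer. The estimates approach the dual optimal set if and only if $r(t+r(t))/r(t)\to1$. For affine constraints they then converge to its analytic center.

For curved constraints the selected multiplier can depend on the speed of the parametrization. Under strict complementarity and a second order condition, we take $r(t)=r_0e^{-\kappa t}$ and identify two curvature constants $\mu_0\le\mu_1$. For $\kappa<2\mu_1$ the estimates converge. The limit is the analytic center if moreover $\kappa\le2\mu_0$. If $2\mu_0<\kappa<2\mu_1$, almost every trajectory selects a different multiplier, at which the reduced Hessian of the Lagrangian has the eigenvalue $\kappa/2$. When the reduced Hessians commute, this multiplier solves an explicit convex program.

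## 1. INTRODUCTION

Consider the smooth convex program

$$(P)\qquad \min\{f(x): g_i(x)\le0,\ i=1,\dots,m\}$$

and its barrier function $f(x,r)=f(x)-r\sum_i\ln(-g_i(x))$. Given a parametrization $r(t)$ decreasing to $0$, the evolution equation

$$(EV)\qquad \dot u(t)=-\nabla f(u(t),r(t)),\qquad u(0)=u_0,$$

produces a primal trajectory together with the multiplier estimates

$$\lambda_i(t)=-r(t)/g_i(u(t)).$$

Equations of this kind were studied in [3, 8]. For linear programs, Cominetti and Alemany [8] showed that slow parametrizations drive $u(t)$ to the analytic center of the optimal face, while fast ones lead to an optimal point that may be different. They proved convergence of $\lambda(t)$ under the condition $\dot r/r^2\to0$, which lies inside the slow regime. We ask whether there is a transition from slow to fast decay on the dual side. When do the estimates still find a multiplier, and which one do they find?

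Earlier work gives sufficient conditions for dual convergence. For linear programs see [4] on the exponential penalty, [9] on general penalty schemes, and [2] on a proximal discretization. For nonlinear programs, Alvarez, Carrasco and Champion [1] give a condition on the objective values under which the estimates converge to a multiplier depending only on the penalty scheme. Along the exact barrier minimizers, under standard regularity assumptions, the limit is the analytic center $\lambda^*$ of the multiplier set [17]. Haeser, Hinder and Ye [11] obtain boundedness and maximal complementarity when the stationarity residual is $O(r)$. We know of no earlier necessary and sufficient condition, nor of a result in which the decay rate in $(EV)$ determines the selected multiplier.

In §3 we prove, under the basic assumptions of §2, that $\lambda(t)$ approaches the dual optimal set exactly when $r(t+r(t))/r(t)\to1$. With affine constraints the limit is then $\lambda^*$, whether the decay is slow or fast.

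Curvature changes the answer. For the problem

$$\min\{x_2:\ -x_2\le0,\ x_1^2-x_2\le0\}$$

and $r(t)=r_0e^{-\kappa t}$, every trajectory with $u_1(0)\neq0$ satisfies

$$\lim_{t\to\infty}\lambda_2(t)=\begin{cases}1/2,&\kappa\le2,\\ \kappa/4,&2\le\kappa\le4,\\ 1,&\kappa\ge4.\end{cases}$$

We explain this in §§4–6 for $C^3$ programs satisfying strict complementarity and a second order condition. Let $Q(\lambda)$ be the reduced Hessian of the Lagrangian, and put

$$\mu_0=\min_{|\theta|=1}\langle Q(\lambda^*)\theta,\theta\rangle,\qquad \mu_1=\min_{|\theta|=1}\max_{\lambda}\,\langle Q(\lambda)\theta,\theta\rangle,$$

where $\lambda$ ranges over the multipliers. If $2\mu_0<\kappa<2\mu_1$, almost every trajectory stays at a distance of order $\sqrt r$ from the solution. It selects a multiplier other than $\lambda^*$, for which $Q(\lambda)-\kappa/2$ is singular. This recalls the attraction of Newton methods to critical multipliers [14], at which $Q(\lambda)$ itself is singular. For $\kappa\ge2\mu_1$ our results are less complete: we describe the cluster points for all but finitely many $\kappa$, and deduce convergence for generic second derivatives.

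## 2. BASIC ASSUMPTIONS

The functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and of class $C^2$. Throughout the paper we assume

$$(H)\qquad\begin{cases}\Omega:=\{x:g_i(x)<0\text{ for all }i\}\text{ is nonempty},\\ \text{the optimal set }S(P)\text{ is nonempty and bounded},\\ \nabla f\ne0\text{ on }S(P).\end{cases}$$

Let $f^*$ be the optimal value and $L(x,\lambda)=f(x)+\sum_i\lambda_ig_i(x)$. Gradients of $L$ are taken in $x$. The dual optimal set $\Lambda$ is a nonempty polytope, and for every $x\in S(P)$,

$$\Lambda=\{\lambda\ge0:\nabla L(x,\lambda)=0,\ \lambda_ig_i(x)=0\text{ for all }i\}.$$

Let $I\ne\emptyset$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in\Lambda$. The *analytic center* $\lambda^*$ is the unique maximizer on $\Lambda$ of

$$\phi(\lambda):=\sum_{i\in I}\ln\lambda_i .$$

The parametrization $r:[0,\infty)\to(0,\infty)$ is locally absolutely continuous, nonincreasing, and tends to $0$. We take $u_0\in\Omega$ and write

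$$k=-\dot r/r,\qquad s_i=-g_i(u),\qquad \lambda_i=r/s_i,\qquad \xi_i=\lambda_i\langle\nabla g_i(u),\dot u\rangle .$$

Thus $\dot u=-\nabla L(u,\lambda)$ and $L(u,\lambda)=f(u)-mr$. Convexity of $L(\cdot,\lambda)$ gives

$$\langle\dot u,x-u\rangle\ge f(u)-mr-L(x,\lambda)\quad\text{for all }x\in\mathbb R^n.\tag{1}$$

The letter $C$ denotes varying constants, which may depend on the trajectory.

**Lemma 2.1.** *Equation $(EV)$ has a unique solution $u:[0,\infty)\to\Omega$. The functions $u,\dot u,\lambda$ are bounded, $\operatorname{dist}(u(t),S(P))\to0$, and $\int_0^\infty|\dot u|^2<\infty$. Moreover,*

$$\frac12\frac d{dt}|\dot u|^2\le-\frac1r\sum_i\xi_i^2+k\sum_i\xi_i\quad\text{a.e.}\tag{2}$$

*Proof.* Consider the maximal solution. Taking for $x$ in (1) the projection of $u$ onto $S(P)$, we get

$$\frac12\frac d{dt}\operatorname{dist}(u,S(P))^2\le mr-(f(u)-f^*).$$

The sublevel sets of $f$ on the feasible set are compact. Hence $u$ is bounded, and it approaches $S(P)$ if it is global.

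Let $F=-\sum_i\ln(-g_i)$. Differentiating $\dot u=-\nabla f(u)-r\nabla F(u)$ gives

$$\ddot u=-(\nabla^2f(u)+r\nabla^2F(u))\dot u+kr\nabla F(u).$$

Since $\nabla^2F(u)\succeq\sum_i s_i^{-2}\nabla g_i(u)\nabla g_i(u)^t$, inequality (2) follows. The sum $\sum_i\xi_i=-\langle\dot u+\nabla f(u),\dot u\rangle$ is nonpositive when $|\dot u|\ge|\nabla f(u)|$, so $\dot u$ is bounded. Now (1), with a fixed $x\in\Omega$, bounds $\lambda$. Thus $s_i\ge r/C$, and the solution is global.

Finally, if $F_0$ is a lower bound for $F(u(t))$, then $f(u)+r(F(u)-F_0)$ is bounded below and has derivative at most $-|\dot u|^2$. □

## 3. APPROACHING THE DUAL OPTIMAL SET

The relevant property of the parametrization is

$$\lim_{t\to\infty}\frac{r(t+r(t))}{r(t)}=1.\tag{3}$$

For monotone functions this is slow variation in the sense of Beurling [5, §2.11].

**Theorem 3.1.** *Under the assumptions of §2, the following are equivalent for each $u_0\in\Omega$:*

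(a) $\operatorname{dist}(\lambda(t),\Lambda)\to0$;

(b) $\dot u(t)\to0$;

(c) *condition* (3) *holds.*

*Proof.* Every cluster point $(\bar x,\bar\lambda)$ of $(u,\lambda)$ satisfies $\bar x\in S(P)$, $\bar\lambda\ge0$ and $\bar\lambda_ig_i(\bar x)=0$. Therefore $\bar\lambda\in\Lambda$ if and only if $\nabla L(\bar x,\bar\lambda)=0$. This proves the equivalence of (a) and (b).

Assume (b), and put $t^+=t+r(t)$ and $\beta=r(t^+)/r(t)$. Then $s_i(t^+)=s_i(t)+o(r(t))$. Since $\lambda$ is bounded, it follows that $\lambda(t^+)=\beta\lambda(t)+o(1)$. Consequently

$$o(1)=\beta\dot u(t)-\dot u(t^+)=(1-\beta)\nabla f(u(t))+o(1).$$

As $|\nabla f|$ is bounded away from $0$ near $S(P)$, we obtain (c).

Assume now that (c) holds and (b) fails. Since $\dot u$ is square integrable, there are $\epsilon>0$ and intervals $[t_j',t_j'']$ tending to infinity on which $\epsilon\le|\dot u|\le2\epsilon$, with $|\dot u(t_j')|=\epsilon$ and $|\dot u(t_j'')|=2\epsilon$. The length of $u$ on such an interval is at most $\epsilon^{-1}\int_{t_j'}^\infty|\dot u|^2\to0$. Along a subsequence, $u$ therefore converges uniformly on these intervals to a point $\bar x$.

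For $J\subset\{1,\dots,m\}$, let $\Pi_J$ be the orthogonal projection onto $\{\nabla g_i(\bar x):i\in J\}^\perp$. Choose $\eta\in(\epsilon,2\epsilon)$ different from the finitely many numbers $|\Pi_J\nabla f(\bar x)|$. Let $t_j$ be the first time after $t_j'$ at which $|\dot u|=\eta$, and put

$$t_j^-=t_j-r(t_j),\qquad \delta_j=\int_{t_j^-}^{t_j}k=\ln\frac{r(t_j^-)}{r(t_j)}.$$

Since $t_j\le t_j^-+r(t_j^-)$, condition (3) gives $\delta_j\to0$. The $\xi_i$ are bounded, so (2) gives $|\dot u|^2\ge\eta^2-C\delta_j$ on $[t_j^-,t_j]$. For large $j$ this forces $t_j^->t_j'$, and hence also $|\dot u|\le\eta$ on $[t_j^-,t_j]$. Integrating (2) over this interval, we find

$$\int_{t_j^-}^{t_j}\frac{|\xi|^2}{r}\le C\delta_j,\qquad\text{while}\qquad\int_{t_j^-}^{t_j}\frac{dt}r\ge e^{-\delta_j}.$$

We may thus pick $\tau_j\in[t_j^-,t_j]$ with $\xi(\tau_j)\to0$. Along a subsequence, $\lambda(\tau_j)\to\bar\lambda$ and $\dot u(\tau_j)\to w$, where

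$$|w|=\eta,\qquad w=-\nabla L(\bar x,\bar\lambda),\qquad \bar\lambda_i\langle\nabla g_i(\bar x),w\rangle=0\ \text{ for all }i.$$

If $J$ is the support of $\bar\lambda$, then $w=\Pi_Jw=-\Pi_J\nabla f(\bar x)$. This contradicts the choice of $\eta$. □

*Remark 3.1.* Condition (3) holds whenever $\dot r\to0$, and in particular for every convex parametrization. It fails if, infinitely often, $r$ is halved within a time shorter than its current value. Such drops can be separated by arbitrarily long plateaus, so (3) is independent of whether $\int_0^\infty r$ is finite.

**Corollary 3.2** (Affine constraints). *Suppose in addition that the $g_i$ are affine. Then $\lambda(t)$ converges if and only if* (3) *holds, and the limit is $\lambda^*$.*

*Proof.* If $\lambda(t)$ converges, its limit belongs to $\Lambda$ because $\liminf|\dot u|=0$. Hence (3) holds.

Conversely, assume (3) and let $\lambda(t_j)\to\bar\lambda\in\Lambda$. We use a standard argument from the theory of central paths. The affine function $\sum_i(\lambda_i^*-\bar\lambda_i)g_i$ has zero gradient and vanishes on $S(P)$, so it is identically zero. Therefore

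$$\sum_{i\in I}\frac{\lambda_i^*}{\lambda_i(t_j)}=\sum_{i\in I}\frac{\bar\lambda_i}{\lambda_i(t_j)}.$$

The right side tends to the number of positive components of $\bar\lambda$. The left side is thus bounded, so $\bar\lambda_i>0$ for all $i\in I$, and $\sum_I\lambda_i^*/\bar\lambda_i=|I|$. The arithmetic–geometric mean inequality gives $\phi(\lambda^*)\le\phi(\bar\lambda)$, whence $\bar\lambda=\lambda^*$. □

For linear programs with regular parametrizations, the sufficiency in this corollary overlaps with the works cited in §1.

## 4. SECOND ORDER ESTIMATES

From now on the data are of class $C^3$ and $S(P)=\{x^*\}$. Put

$$a_i=\nabla g_i(x^*),\qquad T=\{a_i:i\in I\}^\perp,$$

and let $\Pi$ be the orthogonal projection onto $T$. Let $Q_0$ and $Q_i$ be the restrictions to $T$ of $\Pi\nabla^2f(x^*)$ and $\Pi\nabla^2g_i(x^*)$. Define

$$Q(\lambda)=Q_0+\sum_{i\in I}\lambda_iQ_i,\qquad q(v)=\max_{\lambda\in\Lambda}\langle Q(\lambda)v,v\rangle .$$

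Our standing second order assumption is

$$(SO)\qquad g_i(x^*)<0\ \text{ for }i\notin I,\qquad T\neq\{0\},\qquad Q(\lambda^*)\succ0 .$$

The smallest eigenvalue of $Q(\lambda^*)$ is $\mu_0$, and the minimum of $q$ on the unit sphere of $T$ is $\mu_1\ge\mu_0$.

For $z\in T$ set

$$\Phi(z)=\max_{\lambda\in\Lambda}\big\{\phi(\lambda)+\tfrac12\langle Q(\lambda)z,z\rangle\big\}.$$

Let $D$ be the space of vectors $\delta$ supported on $I$ with $\sum_i\delta_ia_i=0$. The set $\Lambda-\lambda^*$ is a neighborhood of $0$ in $D$. The maximizer $\ell(z)$ in the definition of $\Phi$ is unique and positive on $I$, and it is characterized in $\Lambda$ by

$$\sum_{i\in I}\delta_i\Big(\frac1{\ell_i(z)}+\frac12\langle Q_iz,z\rangle\Big)=0\quad\text{for all }\delta\in D.\tag{4}$$

By the implicit function theorem, $\ell$ and $\Phi$ are real analytic. Moreover, $\ell(0)=\lambda^*$ and $\nabla\Phi(z)=Q(\ell(z))z$.

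Along a trajectory we write

$$y=u-x^*,\qquad v=\Pi y,\qquad \rho=\sqrt{|v|^2+r},\qquad z=v/\sqrt r,\qquad E=f(u)-f^*+r\phi(\lambda).$$

**Lemma 4.1.** *Suppose that $k$ is bounded. Then, as $t\to\infty$,*

$$|y-v|=O(\rho^2),\qquad s_i=O(\rho^2)\ \ (i\in I),\qquad \dot v=-Q(\lambda)v+O(\rho^2),\tag{5}$$

$$E=f(u)-f^*+O(\rho\sqrt r),\qquad \dot E=-|\dot u|^2+O(\rho\sqrt r),\tag{6}$$

$$\tfrac d{dt}|\dot u|^2\le Cr,\qquad|\dot u|=O(\rho),\qquad\operatorname{dist}(\lambda,\Lambda)=O(\rho).\tag{7}$$

*Furthermore, uniformly in $\lambda'\in\Lambda$,*

$$\begin{aligned}f(u)-f^*&=\tfrac12\langle Q(\lambda')v,v\rangle+r\sum_{i\in I}\lambda_i'/\lambda_i+O(\rho^3)\\&=\tfrac12\langle Q(\lambda)v,v\rangle+|I|r+O(\rho^3).\end{aligned}\tag{8}$$

*Proof.* Boundedness of $k$ implies (3), so $\dot u\to0$. We have $\lambda_i=O(r)$ for $i\notin I$, and $\Pi\nabla f(x^*)=0$. Taylor's formula gives

$$\dot v=-\Pi\Big(\nabla^2f(x^*)+\sum_I\lambda_i\nabla^2g_i(x^*)\Big)y+O(|y|^2+r).$$

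Using $L(u,\lambda^*)\ge f^*$ and then (1), we obtain

$$\sum_I\lambda_i^*s_i\le f(u)-f^*\le mr-\langle\dot u,y\rangle\le C(|y|^2+r)+|\dot u|\,|y-v|.$$

For $i\in I$ we have $0<s_i=-\langle a_i,y-v\rangle+O(|y|^2)$, and these $a_i$ span $T^\perp$. Hence

$$|y-v|\le C(|y|^2+r)+o(|y-v|).$$

This yields (5), and also $f(u)-f^*=O(\rho^2)$.

For $i\in I$ we now have $r/(C\rho^2)\le\lambda_i\le C$. Thus

$$|\phi(\lambda)|\le C(1+\ln(\rho^2/r))\le C\rho/\sqrt r.$$

Together with the identity

$$\dot E=\Big\langle\nabla f(u)+\sum_I\lambda_i\nabla g_i(u),\dot u\Big\rangle+\dot r\,(\phi(\lambda)+|I|),$$

this proves (6).

The right side of (2) is at most $mk^2r/4$, which proves the first estimate in (7). By (5), $\frac d{dt}\rho^2=O(\rho^2)$, so the values of $\rho$ on $[t-1,t]$ are comparable. By (6), $\int_{t-1}^t|\dot u|^2=O(\rho(t)^2)$. Therefore

$$|\dot u(t)|^2\le\int_{t-1}^t|\dot u|^2+Cr(t-1)=O(\rho(t)^2).$$

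It follows that $\nabla L(x^*,\lambda)=O(\rho)$. The distance to a nonempty polyhedron is bounded by a constant times the violation of its defining constraints [12], so $\operatorname{dist}(\lambda,\Lambda)=O(\rho)$.

For the first line of (8), write

$$f(u)-f^*=L(u,\lambda')-L(x^*,\lambda')+\sum_I\lambda_i's_i$$

and expand at $x^*$. For the second, take for $\lambda'$ the point of $\Lambda$ nearest to $\lambda$, and use $s_i=O(\rho^2)$. □

The next result shows how the rescaled tangential error $z$ determines the multiplier.

**Proposition 4.2.** *Suppose that $k$ is bounded. Then*

$$\tfrac d{dt}|v|^2\le-2\mu_0|v|^2+O(\rho^3).\tag{9}$$

*If $z(t)$ is bounded, then $\lambda=\ell(z)+O(\sqrt r)$. If $\limsup_{t\to\infty}k(t)<2\mu_0$, then $z(t)\to0$ and $\lambda(t)\to\lambda^*$.*

*Proof.* Equation (4) at $z=0$ gives $\sum_I\lambda_i'/\lambda_i^*=|I|$ for all $\lambda'\in\Lambda$. Hence, by (7),

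$$\sum_I\lambda_i^*/\lambda_i\ge2|I|-\sum_I\lambda_i/\lambda_i^*=|I|+O(\rho).$$

Now (8) with $\lambda'=\lambda^*$ gives $\langle Q(\lambda)v,v\rangle\ge\mu_0|v|^2-C\rho^3$, and (9) follows from (5).

Suppose that $z$ is bounded. Then $\rho=O(\sqrt r)$, and the $\lambda_i$, $i\in I$, are bounded away from $0$. Subtracting instances of the first line of (8), we get

$$\sum_I\delta_i\big(1/\lambda_i+\tfrac12\langle Q_iz,z\rangle\big)=O(\sqrt r\,|\delta|)\quad\text{for all }\delta\in D.$$

In this estimate we may replace $\lambda$ by its nearest point $\lambda'\in\Lambda$. Take $\delta=\lambda'-\ell(z)$ and subtract (4). This gives $\sum_I\delta_i^2/(\lambda_i'\ell_i(z))=O(\sqrt r\,|\delta|)$, so $|\delta|=O(\sqrt r)$.

The last assertion follows because (9) implies

$$\tfrac d{dt}|z|^2\le(k-2\mu_0)|z|^2+C\rho(1+|z|^2),$$

and $\rho\to0$. □

## 5. EXPONENTIAL PARAMETRIZATIONS

We now take $r(t)=r_0e^{-\kappa t}$ with $\kappa>0$. By (9), $\rho$ decays exponentially. Two objects govern the dynamics:

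$$\Psi(z)=\Phi(z)-\tfrac\kappa4|z|^2,\qquad \Gamma=\{(\theta,\lambda)\in T\times\Lambda:|\theta|=1,\ Q(\lambda)\theta=q(\theta)\theta\}.$$

The critical points of $\Psi$ are the solutions of

$$Q(\ell(z))z=\tfrac\kappa2z.\tag{10}$$

The set $\Sigma=\{q(\theta):(\theta,\lambda)\in\Gamma\}\subset[\mu_1,\infty)$ is finite. Indeed, $\Gamma$ is semialgebraic, so it is a finite union of connected $C^1$ manifolds [6]. Along a $C^1$ curve in $\Gamma$, the derivative of $q(\theta)=\langle Q(\lambda)\theta,\theta\rangle$ is

$$2q(\theta)\langle\theta,\dot\theta\rangle+\sum_I\dot\lambda_i\langle Q_i\theta,\theta\rangle.$$

The first term vanishes because $|\theta|=1$. The second vanishes because $\lambda$ maximizes $\langle Q(\cdot)\theta,\theta\rangle$ on $\Lambda$.

**Theorem 5.1.** *Under the assumptions of §§2 and 4, let $r(t)=r_0e^{-\kappa t}$ with $\kappa/2\notin\Sigma$. For each $u_0\in\Omega$, one of the following holds.*

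(i) *$z(t)$ converges to a solution $\bar z$ of* (10), *and $\lambda(t)\to\ell(\bar z)$.*

(ii) *$|z(t)|\to\infty$, and there is $\mu\in\Sigma$ with $\mu<\kappa/2$ such that $t^{-1}\ln|u(t)-x^*|\to-\mu$. Every cluster point $(\theta,\bar\lambda)$ of $(v/|v|,\lambda)$ belongs to $\Gamma$ and satisfies $q(\theta)=\mu$.*

*If $\Gamma$ is finite, then $\lambda(t)$ converges in both cases.*

*Proof.* We use an energy quotient, in the spirit of [7, 10]. At large times for which $|z|\ge1$, put

$$\theta=\frac v{|v|},\quad R=\langle Q(\lambda)\theta,\theta\rangle,\quad \tilde R=\frac{2E}{|v|^2},\quad W=\frac{|\dot u|^2}{|v|^2},\quad\omega=\rho+\frac1{|z|}.$$

At these times $|v|\le\rho\le\sqrt2|v|$. The first line of (8) gives $2(f(u)-f^*)\ge q(v)-C\rho^3$. With the rest of Lemma 4.1, this yields

$$R=q(\theta)+O(\omega),\qquad\tilde R=R+O(\omega),\qquad\tfrac d{dt}\ln|v|=-R+O(\omega).$$

Using (6), and then (5) with $|\dot u|\ge|\dot v|$, we also get

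$$\tfrac d{dt}\tilde R=-2(W-R^2)+O(\omega),\qquad W-R^2\ge|Q(\lambda)\theta-R\theta|^2-C\omega.\tag{11}$$

Since $\kappa/2\notin\Sigma$, the function $|Q(\lambda')\theta-q(\theta)\theta|+|q(\theta)-\kappa/2|$ has a positive minimum $3\epsilon$ over $|\theta|=1$, $\lambda'\in\Lambda$. We can therefore choose $K\geq1$ and $t_0$ such that, whenever $t\ge t_0$ and $|z|\ge K$,

$$\Big|\tfrac d{dt}\ln|z|-\big(\tfrac\kappa2-\tilde R\big)\Big|\le\tfrac\epsilon2,\qquad\text{and}\qquad\tfrac d{dt}\tilde R\le-\epsilon^2\ \text{ if }\ |\tilde R-\tfrac\kappa2|\le\epsilon.\tag{12}$$

Suppose first that $|z|\ge K$ and $\tilde R<\kappa/2-\epsilon$ at some time after $t_0$. By (12), both inequalities persist and $|z|$ grows exponentially. Then $\omega$ is integrable and tends to $0$. Since $\tilde R$ is bounded, (11) shows that $\tilde R$ converges to some $\mu<\kappa/2$, and that $W-R^2$ is integrable.

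By (7), $W$ is bounded and $\dot W\le C$. If $\limsup W>\mu^2$, then $W-R^2$ would exceed a positive constant on infinitely many disjoint intervals of fixed length, which is impossible. Hence (11) gives $Q(\lambda)\theta-R\theta\to0$, and (ii) follows. The cluster set is connected, so it is a single point if $\Gamma$ is finite.

In the remaining case, $\tilde R\ge\kappa/2-\epsilon$ on every interval after $t_0$ on which $|z|\ge K$. On such an interval, $|z|$ decreases as long as $\tilde R>\kappa/2+\epsilon$. Once $\tilde R\le\kappa/2+\epsilon$, the interval can last at most a further time $2/\epsilon$, during which $\ln|z|$ grows by at most $3$. Thus $z$ is bounded. By (5) and Proposition 4.2,

$$|\dot z+\nabla\Psi(z)|\le b(t):=C\sqrt{r(t)}.$$

We conclude with Łojasiewicz's argument, in the form used for perturbed gradient systems (cf. [13]). The function $G=\Psi(z)+b^2/\kappa$ satisfies

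$$\dot G\le-\tfrac14(|\nabla\Psi(z)|+b)^2.$$

It decreases strictly to a limit $G_\infty$, and $\Psi=G_\infty$ on the compact cluster set of $z$. Since $\Psi$ is analytic, there is $\alpha\in[1/2,1)$ such that $|\Psi-G_\infty|^\alpha\le C|\nabla\Psi|$ near that set [16]. For large $t$ we obtain $(G-G_\infty)^\alpha\le C(|\nabla\Psi(z)|+b)$, and therefore

$$|\dot z|\le|\nabla\Psi(z)|+b\le-C\tfrac d{dt}(G-G_\infty)^{1-\alpha}.$$

Thus $z$ converges. Its limit is critical because $\int^\infty|\nabla\Psi(z)|^2<\infty$. Proposition 4.2 completes the proof of (i). □

**Proposition 5.2.** *Fix $T$ and $\Lambda$. The set $\Gamma$ is finite for all tuples of symmetric operators $(Q_0,(Q_i)_{i\in I})$ outside a semialgebraic set of positive codimension.*

*Proof.* Let $d=\dim T$, and consider a face of $\Lambda$ of dimension $j$. If $(\theta,\lambda)\in\Gamma$ and $\lambda$ lies in the relative interior of this face, then for some $\mu\in\mathbb R$,

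$$Q(\lambda)\theta=\mu\theta,\qquad\sum_I\delta_i\langle Q_i\theta,\theta\rangle=0\ \text{ for all }\delta\text{ parallel to the face}.$$

The triples $(\theta,\lambda,\mu)$ range over a set of dimension $d+j$. For each triple these are $d+j$ independent affine conditions on the tuple: the last $j$ are independent and do not involve $Q_0$, and the first $d$ can be solved by choosing $Q_0$. The semialgebraic set of all solutions thus has the same dimension as the space of tuples. Its projection onto that space has finite fibers outside a set of positive codimension [6]. There are finitely many faces. □

We next show that unstable solutions of (10) are almost never selected. For autonomous gradient methods this is familiar [15]. Here we apply the classical invariant cone argument to a singularly perturbed system.

**Proposition 5.3.** *Let $\kappa>0$. The initial points for which $z(t)$ converges to a critical point of $\Psi$ where $\nabla^2\Psi$ has a negative eigenvalue form a Lebesgue null set.*

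*Proof.* Write $u=x^*+\sqrt r\,z+r\zeta$ with $\zeta\in T^\perp$, and define

$$\sigma_i(z,\zeta)=-\langle a_i,\zeta\rangle-\tfrac12\langle Q_iz,z\rangle,$$

$$B(z,\zeta)=\langle\nabla f(x^*),\zeta\rangle+\tfrac12\langle Q_0z,z\rangle-\tfrac\kappa4|z|^2-\sum_I\ln\sigma_i(z,\zeta).$$

By (4), for each $z$ there is a unique $\zeta(z)\in T^\perp$ such that $\sigma_i(z,\zeta(z))=1/\ell_i(z)$ for all $i\in I$. At $(z,\zeta(z))$ we have $\nabla_\zeta B=0$, $\nabla_zB=\nabla\Psi(z)$ and $B_{\zeta\zeta}\succ0$. Differentiation gives

$$\nabla^2\Psi=B_{zz}-B_{z\zeta}B_{\zeta\zeta}^{-1}B_{\zeta z}.$$

If $z(t)\to\bar z$, then $\zeta(t)$ is bounded by (5), and $1/\lambda_i=\sigma_i(z,\zeta)+O(\sqrt r)$ for $i\in I$. Proposition 4.2 then gives $\zeta(t)\to\zeta(\bar z)$.

Fix a critical point $\bar z$ for which $A=\nabla^2\Psi(\bar z)$ has a negative eigenvalue. Near $(\bar z,\zeta(\bar z))$, equation $(EV)$ reads

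$$\dot z=-\nabla_zB+O(\sqrt r),\qquad r\dot\zeta=-\nabla_\zeta B+O(\sqrt r).$$

Since the data are $C^3$, the remainders are $O(\sqrt r)$ in the $C^1$ norm with respect to $(z,\zeta)$.

Consider two solutions which stay, for $t\ge t_1$, in a small open ball centered at $(\bar z,\zeta(\bar z))$. Let $(p,p')$ be their difference, and put $w=p'+B_{\zeta\zeta}^{-1}B_{\zeta z}p$, with all second derivatives of $B$ evaluated at the center. Then

$$\dot p=-Ap-B_{z\zeta}w+e_1,\qquad r\dot w=-B_{\zeta\zeta}w+e_2,$$

where $|e_1|+|e_2|\le\epsilon(|p|+|w|)$. We can make $\epsilon$ arbitrarily small by shrinking the ball and increasing $t_1$.

Split $p=p_-+p_+$ along the negative and nonnegative spectral subspaces of $A$. Choose $\gamma>0$ such that $A\preceq-2\gamma$ on the first subspace and $B_{\zeta\zeta}\succeq\gamma$. For $V=|p_-|^2-|p_+|^2-Mr|w|^2$ with $M>0$, we find

$$\tfrac12\dot V-\gamma V\ge\gamma|p|^2-C|p||w|+M\gamma|w|^2-(1+M)\epsilon(|p|+|w|)^2.$$

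Taking first $M$ large and then $\epsilon$ small makes the right side nonnegative. As $V$ is bounded above, it follows that $V(t_1)\le0$.

Thus the positions at time $t_1$ of all solutions that remain in the ball lie on a Lipschitz graph of positive codimension. The map $u_0\mapsto u(t_1)$ is a diffeomorphism onto its image, so the corresponding initial points form a null set. Countably many such balls cover all the points $(\bar z,\zeta(\bar z))$ in question. Taking the union over these balls and over large integers $t_1$ finishes the proof. □

## 6. THE TRANSITION AWAY FROM THE ANALYTIC CENTER

We can now locate the threshold at which the selection changes.

**Theorem 6.1.** *Under the assumptions of §§2 and 4, let $r(t)=r_0e^{-\kappa t}$ with $0<\kappa<2\mu_1$. For every $u_0\in\Omega$, the estimates $\lambda(t)$ converge to a multiplier $\lambda_\infty$ which is positive on $I$.*

(a) *If $\kappa\le2\mu_0$, then $\lambda_\infty=\lambda^*$ for every $u_0$.*

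(b) *If $\kappa>2\mu_0$, then for almost every $u_0$ we have $\lambda_\infty\ne\lambda^*$, and $(u(t)-x^*)/\sqrt{r(t)}$ converges to an eigenvector of $Q(\lambda_\infty)$ with eigenvalue $\kappa/2$.*

(c) *The transition is continuous: if $\kappa>2\mu_0$, then for every $u_0$,*

$$0\le\phi(\lambda^*)-\phi(\lambda_\infty)\le|I|\,\frac{\kappa-2\mu_0}{2\mu_1-\kappa}.$$

*Proof.* Since $\Sigma\subset[\mu_1,\infty)$, Theorem 5.1 applies and its case (i) holds. Thus $\lambda_\infty=\ell(\bar z)$, and $(u-x^*)/\sqrt r\to\bar z$ by (5). The maximality of $\ell(\bar z)$ and (10) give

$$\phi(\lambda^*)-\phi(\lambda_\infty)\le\tfrac12\langle(Q(\lambda_\infty)-Q(\lambda^*))\bar z,\bar z\rangle\le\tfrac12\big(\tfrac\kappa2-\mu_0\big)|\bar z|^2.\tag{13}$$

This proves (a).

If $\kappa>2\mu_0$, then $\nabla^2\Psi(0)=Q(\lambda^*)-\kappa/2$ has a negative eigenvalue. By Proposition 5.3, $\bar z\ne0$ for almost every $u_0$. In that case

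$$\langle Q(\lambda_\infty)\bar z,\bar z\rangle=\tfrac\kappa2|\bar z|^2<q(\bar z),$$

so $\langle Q(\cdot)\bar z,\bar z\rangle$ is not constant on $\Lambda$. Comparing (4) at $\bar z$ and at $0$ gives $\lambda_\infty\ne\lambda^*$, which proves (b).

Finally, (4) with $\delta=\lambda'-\lambda_\infty$ gives $\langle(Q(\lambda')-Q(\lambda_\infty))\bar z,\bar z\rangle\le2|I|$ for all $\lambda'\in\Lambda$. Hence $(\mu_1-\kappa/2)|\bar z|^2\le2|I|$. Inserting this in (13) proves (c). □

*Remark 6.1.* The point $\lambda^*$ lies in the relative interior of $\Lambda$. Consequently the interval $(2\mu_0,2\mu_1)$ is empty only when $\langle Q(\cdot)\theta,\theta\rangle$ is constant on $\Lambda$ for some lowest eigenvector $\theta$ of $Q(\lambda^*)$.

In two situations the new limit solves a convex program.

**Theorem 6.2.** *In the setting of Theorem 6.1, suppose that either*

(a) *the operators $Q(\lambda)$, $\lambda\in\Lambda$, commute; or*

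(b) *$\mu_0$ is a simple eigenvalue of $Q(\lambda^*)$ and $\kappa<\kappa_1$, where $\kappa_1>2\mu_0$ is a suitable constant depending only on $(P)$.*

*Then, for almost every $u_0$, the limit $\lambda_\infty$ is the unique solution of*

$$(D_\kappa)\qquad\max\Big\{\sum_{i\in I}\ln\lambda_i:\ \lambda\in\Lambda,\ Q(\lambda)\succeq\frac\kappa2\Big\}.$$

*Proof.* For every $\lambda'$ feasible in $(D_\kappa)$, equation (10) gives

$$\phi(\lambda')\le\phi(\lambda')+\tfrac12\langle(Q(\lambda')-\tfrac\kappa2)\bar z,\bar z\rangle\le\Psi(\bar z)=\phi(\lambda_\infty).$$

By strict concavity, it suffices to prove that $Q(\lambda_\infty)\succeq\kappa/2$ for almost every $u_0$. This is clear if $\kappa\le2\mu_0$, so assume $\kappa>2\mu_0$.

In case (a), suppose that $e$ is an eigenvector of $Q(\lambda_\infty)$ with eigenvalue less than $\kappa/2$. With $\delta=\ell'(\bar z)e\in D$, we have

$$\nabla^2\Psi(\bar z)e=(Q(\lambda_\infty)-\tfrac\kappa2)e+\sum_I\delta_iQ_i\bar z.$$

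The operator $\sum_I\delta_iQ_i$ commutes with $Q(\lambda_\infty)$. The last term therefore lies in $\ker(Q(\lambda_\infty)-\kappa/2)$ and is orthogonal to $e$. Thus $\langle\nabla^2\Psi(\bar z)e,e\rangle<0$. By Proposition 5.3, this happens only for a null set of initial points.

In case (b), Theorem 6.1(c) shows that $\lambda_\infty\to\lambda^*$ as $\kappa\downarrow2\mu_0$, uniformly in $u_0$. For $\kappa$ close to $2\mu_0$, all eigenvalues of $Q(\lambda_\infty)$ except the smallest then exceed $\kappa/2$. By Theorem 6.1(b), the smallest equals $\kappa/2$ for almost every $u_0$. □

**6.1. Example: a parabola and its tangent.** For the example in §1 we have $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$ and $Q(\lambda)=2\lambda_2$, so that $\mu_0=1$ and $\mu_1=2$. If $u_1(0)\ne0$, then $z=u_1/\sqrt r$ satisfies the exact relations

$$z^2=\frac1{\lambda_1}-\frac1{\lambda_2},\qquad\frac d{dt}\ln|z|=\frac k2-2\lambda_2.$$

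For $\kappa\le2$, Theorem 6.1 gives $\lambda_2\to1/2$. For $2<\kappa<4$, these relations exclude $z\to0$, so $\lambda_2\to\kappa/4$ by (10). For $\kappa\ge4$ they show, using $\lambda_1+\lambda_2\to1$, that $\ln|z|$ eventually increases at a positive rate whenever $|z|$ is below any given bound. Hence $|z|\to\infty$ and $\lambda_2\to1$.

The same example shows that Corollary 3.2 needs affine constraints. The parametrization $r(t)=e^{-3t-\sin t}$ is convex and so satisfies (3). Suppose that $\lambda(t)\to\bar\lambda$, with $u_1(0)\neq0$. Then $|z|$ has a limit in $[0,\infty]$, and $t^{-1}\ln|z|\to3/2-2\bar\lambda_2$. The limit $0$ would require $\bar\lambda_2=1/2$, and the limit $\infty$ would require $\bar\lambda_2=1$. Both contradict this growth rate. A finite positive limit would force $\int_t^{t+\pi}k=3\pi-2\sin t$ to converge. Thus $\lambda(t)$ approaches $\Lambda$ without converging.

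**6.2. Example: breaking of symmetry.** Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$, and consider

$$\min\{h:\ (x,h)\in\mathbb R^2\times\mathbb R,\ \langle e_i,x\rangle^2-h\le0,\ i=1,2,3\}.$$

Here $\Lambda$ is the unit simplex and $Q(\lambda)=2\sum_i\lambda_ie_ie_i^t$, so that $\mu_0=1$ and $\mu_1=3/2$. Let $2<\kappa<3$. Since $Q(\lambda)$ has trace $2$, problem $(D_\kappa)$ is infeasible. The additional hypotheses in Theorem 6.2 therefore cannot simply be dropped.

Theorem 6.1 still applies. Rotation by $2\pi/3$ preserves the flow and permutes the multipliers cyclically. If $\lambda_\infty$ were almost everywhere constant as a function of $u_0$, it would equal $\lambda^*=(1/3,1/3,1/3)$, contrary to Theorem 6.1(b). In this example the selected multiplier depends on the initial point.

*Remark 6.2.* For $\kappa\ge2\mu_1$, Theorem 5.1 and Proposition 5.2 give convergence of $\lambda(t)$ for generic second derivatives and all but finitely many $\kappa$. We have not determined whether these two restrictions can be removed.
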